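# Queue or lounge: optimal design from the last arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sultana, Agarwal and Kavitha studied a stable M/M/1 queue with a lounge facility (LF), in which bounded-rational customers choose where to wait and the system minimizes a quadratic congestion cost. Their design theorem concerns the high-load regime, where the service rate exceeds the arrival rate by at most the rate of return from the lounge. It says that an LF lowers the cost exactly when the weight on lounge congestion is below $(3-\rho)/(1-\rho)$, where $\rho$ is the load factor.

We give a short proof that solves no balance equations for the queue-lounge chain and evaluates no second moments. In this regime, an occupied lounge is determined by what the last arrival found and what has happened since. This shows at once that the queue length is geometric given that the lounge is occupied, and the theorem needs only its mean. In the same regime, the argument also covers renewal arrivals, with $\rho$ replaced by the usual GI/M/1 root.

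## I. Introduction

The study of customers who decide for themselves whether to queue goes back to Naor [1]; see [2] for a survey. In some systems, the decision is about where to wait. Juneja and Manjunath [3] consider customers who start in a lounge and choose when to enter the queue. Engel and Hassin [4] let each arrival to a busy server choose between an ordinary queue and a cheaper virtual one.

The work closest to ours is that of Sultana, Agarwal and Kavitha [5], whose model we adopt. They prove that customers follow a two-threshold rule (their Theorem 1). They then use this rule to solve the lounge design problem at high load (their Theorem 2).

Most of the work in [5] for the design theorem lies in finding the stationary distribution when the lounge holds at most one customer. The authors write the balance equations, guess that a ratio of probabilities is constant, and confirm the guess by substitution and uniqueness. A second-order recurrence handles the remaining states, although the design theorem does not need this part. Finally, they evaluate the cost with the lounge and subtract the cost without it.

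We reprove both theorems under their original assumptions. The first takes one identity. The second follows from two observations about the high-load regime:

1. An arrival who finds $m\ge1$ customers leaves $m$ in the queue and one in the lounge, however the $m$ were divided before. Hence the geometric law of the M/M/1 queue passes directly to the queue length when the lounge is occupied.
2. When the two costs are subtracted before taking expectations, the squares cancel. Only the mean of that geometric law is needed.

The second moments and the guessed ratio thus disappear from the proof. Theorem 3 applies the same two observations to renewal arrivals, which are not treated in [5].

We take from [5] the remark that the total population is an M/M/1 queue, and the reduction of the design problem to a binary choice. Uniformization is due to Jensen [6]. Conditioning on the last arrival is a classical device for the GI/M/1 queue (see [7], [8]). Our contribution is to see that it also determines the state of the lounge.

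## II. The queue and its lounge

Customers arrive at a single server as a Poisson process of rate $\lambda>0$. Service times are exponential with rate $\mu$. Each arrival either joins the queue or enters the lounge, and nobody balks. A lounge customer moves to the queue after an exponential time of rate $\nu>0$. The arrival process and all these times are independent.

Let $Q$ be the number of customers in the queue, including the one in service. Let $L$ be the number in the lounge, and put $N:=Q+L$. The assumptions of [5] are:

- **A.1** Whenever the queue empties while the lounge is occupied, one lounge customer is transferred to the queue at once.
- **A.2** The load factor $\rho:=\lambda/\mu$ is less than $1$.

Waiting costs $\alpha$ per unit time in the queue and $\beta$ per unit time in the lounge, with $\alpha>\beta>0$.

## III. Decisions of the customers

An arriving customer observes $(Q,L)$ and chooses the queue ($a=1$) or the lounge ($a=2$). The model of [5] assigns these actions the anticipated costs

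$$
C(1)=\frac{\alpha Q}{\mu},\qquad
C(2)=\frac{\beta}{\nu}+\frac{\alpha}{\mu}\Big(Q+L-\frac{\mu-\lambda}{\nu}\Big)^{+}. \tag{1}
$$

The customer takes the cheaper action, and ties go to the queue.

**Theorem 1 [Customer response].** *Let*

$$
A:=\frac{\mu\beta}{\alpha\nu},\qquad B:=\frac{\mu-\lambda}{\nu}-A .
$$

*An arriving customer chooses the lounge if and only if $Q>A$ and $L<B$.*

*Proof.* We have $\frac{\mu}{\alpha}C(1)=Q$ and

$$
\tfrac{\mu}{\alpha}C(2)=A+(Q+L-A-B)^+=\max\{A,\;Q+L-B\}.
$$

The number $Q$ exceeds this maximum exactly when $Q>A$ and $L<B$. $\square$

## IV. Analysis

In this section, arrivals choose the lounge exactly when $Q\ge1$ and $L=0$. We call this the *one-seat rule*. Section V shows that it is the only rule with a lounge in use that can occur at high load. Under it, $(Q,L)$ is an irreducible Markov chain on $\{(0,0)\}\cup\{(q,l):q\ge1,\ l\in\{0,1\}\}$.

### A. The total population

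By A.1, the server works whenever $N>0$. So $N$ is the population of an ordinary M/M/1 queue. By A.2, its return time to $0$ has finite mean. Hence $(Q,L)$ has a unique stationary distribution $\pi$, under which

$$
P(N=n)=(1-\rho)\rho^n,\qquad n\ge0. \tag{2}
$$

### B. Looking back to the last arrival

Put $\theta:=\lambda+\mu+\nu$. We drive the system by a sequence of independent events, each of which is an *arrival*, a *service* or a *return*, with probabilities $\lambda/\theta$, $\mu/\theta$ and $\nu/\theta$. A service in an empty system does nothing, and neither does a return from an empty lounge.

This discrete-time chain has transition matrix $I+R/\theta$, where $R$ is the generator of $(Q,L)$. Its stationary distribution is therefore also $\pi$. Run it in stationarity, with time indexed by the integers.

An arrival who finds $m\ge1$ customers leaves the state $(m,1)$, because both $(m,0)$ and $(m-1,1)$ are sent there. No other event produces an occupied lounge from an empty one. From $(m,1)$, a return empties the lounge. A service leads to $(m-1,1)$ if $m\ge2$, and empties the lounge if $m=1$. Thus, for $q\ge1$:

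> $(\ast)$ The state is $(q,1)$ if and only if, for some $d\ge0$, the last arrival found $q+d$ customers and has been followed by exactly $d$ services and no return.

Different values of $d$ give disjoint cases. For each fixed $d$, the population $d+1$ steps ago has law (2) and is independent of the last $d+1$ events. Hence

$$
\pi_{q,1}=\sum_{d\ge0}(1-\rho)\rho^{q+d}\,\frac{\lambda}{\theta}\Big(\frac{\mu}{\theta}\Big)^{d}
=\frac{\lambda}{\mu+\nu}\,(1-\rho)\rho^{q},\qquad q\ge1. \tag{3}
$$

So $Q$, given $L=1$, is geometric on $\{1,2,\dots\}$ with ratio $\rho$, and

$$
P(L=1)=\frac{\rho\lambda}{\mu+\nu},\qquad E[Q\mid L=1]=\frac1{1-\rho}. \tag{4}
$$

## V. The design problem

The system either provides no LF, or provides one with a comfort factor $\eta=\beta/\nu>0$ of its choice. The rate $\nu$ is fixed, and customers respond as in Theorem 1. A value of $\eta$ is *admissible* if $B>0$, that is, if

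$$
0<\eta<\frac{\alpha(\mu-\lambda)}{\mu\nu}.
$$

For other values, nobody uses the lounge. Given a weight $\omega>0$, the system compares the stationary costs

$$
G(\eta):=E[Q^2+\omega L^2]\qquad\text{and}\qquad G_o:=\sum_{n\ge0}n^2(1-\rho)\rho^n ,
$$

with and without the LF. As in [5], a design is labelled by the integer part of $A$, and $A^*$ denotes the label of the best admissible design.

### A. High load

Suppose that $\mu-\lambda\le\nu$. For every admissible $\eta$ we have $A>0$, $B>0$ and $A+B\le1$, so both thresholds lie in $(0,1)$. By Theorem 1, every admissible design therefore induces the one-seat rule. They all have the same cost, and $A^*=0$.

By (2), $G_o=E[N^2]<\infty$. Since $L^2=L$,

$$
Q^2+\omega L^2-N^2=L\,(\omega-1-2Q).
$$

Taking expectations gives

$$
G(\eta)-G_o=P(L=1)\,\big(\omega-1-2E[Q\mid L=1]\big). \tag{5}
$$

Substituting (4) completes the proof of the design theorem of [5], which we state with the exact cost difference.

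**Theorem 2 [Optimal LF at high load].** *Assume A.1, A.2 and $\mu-\lambda\le\nu$. Then $A^*=0$, and every admissible $\eta$ satisfies*

$$
G(\eta)-G_o=\frac{\rho\lambda}{\mu+\nu}\,(\omega-\overline\omega),\qquad
\overline\omega:=1+\frac{2}{1-\rho}=\frac{3-\rho}{1-\rho}.
$$

*Hence it is optimal to provide the LF, with $A^*=0$, when $\omega<\overline\omega$. Otherwise it is optimal to provide no LF. The two options tie only at $\omega=\overline\omega$.* $\square$

Equation (5) explains the threshold. Keeping one customer in the lounge costs $\omega$ and saves $(Q+1)^2-Q^2=2Q+1$ in the queue, and $\overline\omega$ is the mean of this saving. The rate $\nu$ affects how often the lounge is occupied, but not the law of the queue while it is. This is why $\overline\omega$ does not depend on $\nu$.

The optimum is attained on the whole admissible interval of $\eta$. In particular, $A^*=0$ does not require $\beta=0$.

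### B. Renewal arrivals

Nothing in this subsection is needed for Theorem 2. Let the inter-arrival times now be independent copies of a random variable $X>0$ with mean $1/\lambda$. Keep the rest of the model, including the anticipated costs (1). Probabilities and costs now refer to long-run fractions of time, and $G_o$ is the mean squared population of the GI/M/1 queue without an LF.

We use two standard facts for $\lambda<\mu$.

- The numbers found by successive arrivals in a GI/M/1 queue form a positive recurrent Markov chain with stationary law $P(M=m)=(1-\sigma)\sigma^m$, $m\ge0$. Here $\sigma$ is the unique root in $(0,1)$ of $\sigma=E[e^{-\mu(1-\sigma)X}]$ (see [7] and [8, Ch. X]).
- Suppose that the process restarts at each arrival in a way that depends only on the number found. Then the long-run fraction of time in a state is $\lambda$ times the expected time spent there between two successive arrivals, the first of which finds $M$ customers. This is the semi-regenerative formula [8, Ch. VII].

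**Theorem 3 [Renewal arrivals at high load].** *Assume A.1, A.2 and $\mu-\lambda\le\nu$, with renewal arrivals and exponential service and lounge times. Then $A^*=0$, and for every admissible $\eta$ the difference $G(\eta)-G_o$ is a positive multiple of $\omega-(3-\sigma)/(1-\sigma)$.*

*Proof.* As before, every admissible design induces the one-seat rule, and $A^*=0$. By A.1, $N$ is the population of a GI/M/1 queue. The state just after an arrival depends only on the number found, so both facts apply. Between arrivals $N\le M+1$, so $G_o\le E[(M+1)^2]<\infty$ and (5) holds.

Generate services and returns by independent Poisson processes of rates $\mu$ and $\nu$. Statement $(\ast)$ concerns sample paths, so it remains true. Integrating over the time $t$ since the last arrival gives, for $q\ge1$,

$$
\pi_{q,1}=\lambda\int_0^\infty P(X>t)\,e^{-\nu t}\sum_{d\ge0}(1-\sigma)\sigma^{q+d}\,e^{-\mu t}\frac{(\mu t)^d}{d!}\,dt=c\,\sigma^q,
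$$

where $c>0$ does not depend on $q$. Thus $P(L=1)>0$ and $E[Q\mid L=1]=1/(1-\sigma)$. Substitute these in (5). $\square$

## VI. Conclusions

When $\mu-\lambda\le\nu$, each arrival erases the previous division of customers between queue and lounge. The queue length during lounge occupancy therefore inherits the geometric law seen by arrivals, and the design threshold is one plus twice its mean. This proves the design theorem of [5] in full and extends it to renewal arrivals.

When the lounge can hold two or more customers, an arrival no longer erases that division. Our argument does not cover this case, which lies outside the regime of the design theorem and is studied in [5] by approximation and numerical computation.
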